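# CONVEXIFICATION BY THE DUAL VARIABLE IN A TWO-STEP INERTIAL ADAPTIVE ALGORITHM FOR THE SPLIT COMMON FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step inertial adaptive algorithm of Chen, Du, Huang, Chen and Zhao when one of its directed operators is replaced by a nearest point map of a set $C$. The set may be nonconvex and unbounded, and the map may have a fixed error. We show that a suitably vanishing dual parameter $\lambda_k$ makes the iterates converge, from every starting point, to a solution of the problem posed over the closed convex hull of $C$. That problem is assumed to be solvable and to satisfy a density condition, which is automatic if $C$ is bounded or its convex hull is closed. Among the sequences in $(0,1)$ with $k\lambda_k$ nonincreasing, we determine exactly those that work for all such problems. In finite dimensions the condition is $\sum\lambda_k<\infty=\sum k\lambda_k$. For weak convergence in Hilbert spaces it is $\sup k^2\lambda_k<\infty=\sum k\lambda_k$.

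**Keywords.** Convex hull; Dual variable; Nearest point map; Split common fixed point problem; Weak convergence.

## 1. INTRODUCTION

Many inverse problems place one constraint on an unknown and another on its image under a linear map. Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $U:H_1\to H_1$ and $T:H_2\to H_2$ have fixed point sets $F(U)$ and $F(T)$. The split common fixed point problem (SCFP) of Censor and Segal [7] asks for

$$x\in F(U)\quad\text{with}\quad Ax\in F(T).\tag{1.1}$$

For projections onto closed convex sets, this is the split feasibility problem treated by Byrne's CQ algorithm [6].

Zhao and Hou [20] solved (1.1) for directed operators by combining an adaptive stepsize $\gamma_k$, in the manner of López et al. [16], with the primal-dual method of Chen, Huang and Zhang [9]. In 2023, Chen, Du, Huang, Chen and Zhao [10] added two inertial terms:

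$$\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})+\beta_k(x_{k-1}-x_{k-2}),\\ u_k=y_k-\gamma_kA^*(I-T)Ay_k,\\ v_{k+1}=(I-U)(u_k+(1-\lambda)v_k),\\ x_{k+1}=u_k-\lambda v_{k+1}.\end{cases}\tag{1.2}$$

Their weak convergence theorem reads the same for every $\lambda\in(0,1]$, including $\lambda=1$, where the dual variable $v_k$ drops out. This leaves open what the dual variable can do that the primal iteration cannot.

A directed operator satisfies

$$\|Ux-q\|^2+\|x-Ux\|^2\le\|x-q\|^2,\qquad q\in F(U).\tag{1.3}$$

Deleting the second term gives the quasi-nonexpansive operators, for which the SCFP is well studied; see, e.g., [17]. Their fixed point sets are still convex. Deleting the *first* term gives an inequality that holds for a nearest point map of any set $C$. We ask what (1.2) computes when $U$ is such a map.

For nonconvex sets, projection methods typically give local convergence [14] or stationary cluster points [8]. A different behavior is suggested by the value $\lambda=0$, which the algorithm in [10] permits but its theorem excludes. The dual update then becomes $v_{k+1}=(I-U)(u_k+v_k)$, which is known as error diffusion. Adler et al. [1] and Bernstein et al. [4] gave conditions under which the outputs of $U$ track the inputs $u_k$ on average. Their inputs must be supplied in the convex hull of $C$, whereas (1.2) has no access to that hull.

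The closest optimization results concern projection-free methods on compact convex subsets of Euclidean space. Garber and Wolf [11] obtained objective bounds for a Frank–Wolfe method that calls a nearest extreme point oracle. Asgari and Neely [2] used a dual variable to couple an unconstrained sequence to the outputs of a linear optimization oracle, and bounded the objective at the average output. Convergence of iterates is a separate matter, and it can fail for the Frank–Wolfe method [5]. It can be obtained with increasingly accurate inner loops [15], or by adding a strongly convex regularizer as an outer objective [13].

In this paper, we change only $\lambda$ in (1.2), replacing it by a sequence $\{\lambda_k\}$. We prove that the iterates themselves then solve the convexified problem

$$x\in\overline{\operatorname{co}}\,C\quad\text{with}\quad Ax\in F(T).\tag{1.4}$$

Each iteration calls $U$ once, the error of $U$ need not decrease, and $C$ need not be bounded. Suppose that $\lambda_k\in(0,1)$ and that $k\lambda_k$ is nonincreasing. For the class of problems satisfying (A1) and (A2) below, the answer is as follows.

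| Guarantee for all problems | Necessary and sufficient condition | For $\lambda_k=\frac12k^{-a}$ |
|---|---|---|
| Convergence when $\dim H_1<\infty$ | $\sum\lambda_k<\infty=\sum k\lambda_k$ | $1<a\le2$ |
| Weak convergence in Hilbert spaces | $\sup k^2\lambda_k<\infty=\sum k\lambda_k$ | $a=2$ |

The principle that dualizing a constraint convexifies a problem is classical [12]. To our knowledge, the convergence of these iterates and the two criteria are new.

Section 2 collects definitions and two lemmas. Section 3 proves the convergence theorems and a residual bound. Section 4 gives the examples that establish necessity.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence, $\omega_w(x_k)$ for the set of weak cluster points of $\{x_k\}$, and $P_Q$ for the projection onto a nonempty closed convex set $Q$. Let $H$ be a real Hilbert space.

**Definition 2.1.** (i) An operator $T:H\to H$ is *directed* if $F(T)\ne\varnothing$ and

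$$\langle x-Tx,Tx-q\rangle\ge0,\qquad x\in H,\ q\in F(T).$$

This is equivalent to (1.3) for $T$, and it implies that $F(T)$ is closed and convex.

(ii) $I-T$ is *demiclosed at the origin* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $x\in F(T)$.

(iii) Let $C\subseteq H$ be nonempty and $\delta\ge0$. A map $U:H\to C$ is a *$\delta$-nearest point map* of $C$ if

$$\|x-Ux\|^2\le\|x-c\|^2+\delta,\qquad x\in H,\ c\in C.$$

Every nonempty set has a $\delta$-nearest point map for each $\delta>0$. No smallness of $\delta$ will be needed. In particular, if $C$ is bounded, a linear optimization oracle $Ux\in\arg\max_{c\in C}\langle x,c\rangle$ qualifies, with $\delta=\sup_{c\in C}\|c\|^2$.

Put $C_0=\overline{\operatorname{co}}\,C$ if $C$ is bounded, and $C_0=\operatorname{co}C$ otherwise. The next lemma is the averaging step familiar from Maurey's argument [19]; see also [11].

**Lemma 2.2.** *Let $U$ be a $\delta$-nearest point map of $C$. For each $z\in C_0$, there is $\sigma(z)\ge0$ such that*

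$$\|x-Ux\|^2\le\|x-z\|^2+\sigma(z),\qquad x\in H.\tag{2.1}$$

*If $z=\sum_it_ic_i$ is a convex combination of points of $C$, one may take $\sigma(z)=\delta+\sum_it_i\|c_i-z\|^2$.*

*Proof.* Average the defining inequality and use

$$\sum_it_i\|x-c_i\|^2=\|x-z\|^2+\sum_it_i\|c_i-z\|^2.$$

If $C$ is bounded, (2.1) therefore holds on $\operatorname{co}C$ with $\sigma=\delta+(\operatorname{diam}C)^2$, and it passes to the closure. □

**Lemma 2.3.** [3, Lemma 5.31] *Suppose that nonnegative sequences satisfy $a_{k+1}\le(1+\theta_k)a_k-b_k+\eta_k$, where $\sum\theta_k<\infty$ and $\sum\eta_k<\infty$. Then $\{a_k\}$ converges and $\sum b_k<\infty$.*

## 3. CONVERGENCE OF THE ALGORITHM WITH A VANISHING DUAL PARAMETER

Let $L=A^{-1}F(T)$, and let $\Gamma=L\cap\overline{\operatorname{co}}\,C$ be the solution set of (1.4). Our assumptions are:

**(A1)** $U$ is a $\delta$-nearest point map of a nonempty set $C\subseteq H_1$ for some $\delta\ge0$; $T$ is directed; $I-T$ is demiclosed at the origin; and $A\ne0$ is bounded and linear.

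**(A2)** $\Gamma$ is nonempty, and $L\cap C_0$ is dense in $\Gamma$.

**Algorithm 3.1.** Choose $\lambda_k\in(0,1)$, $\varepsilon_k\ge0$ and $\rho_k$ with

$$\sum_{k=1}^\infty\varepsilon_k<\infty,\qquad0<\inf_k\rho_k\le\sup_k\rho_k<2.$$

Take any $x_{-1},x_0,x_1,v_1\in H_1$.

*Iterative step:* For $k\ge1$, choose $\alpha_k,\beta_k\ge0$ with

$$\max\{\alpha_k,\beta_k\}\big(\|x_k-x_{k-1}\|+\|x_{k-1}-x_{k-2}\|\big)\le\varepsilon_k,$$

and compute

$$\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})+\beta_k(x_{k-1}-x_{k-2}),\\ u_k=y_k-\gamma_kA^*(I-T)Ay_k,\\ p_k=U(u_k+(1-\lambda_k)v_k),\\ v_{k+1}=u_k+(1-\lambda_k)v_k-p_k,\\ x_{k+1}=u_k-\lambda_kv_{k+1}.\end{cases}$$

Here

$$\gamma_k=\frac{\rho_k\|(I-T)Ay_k\|^2}{\|A^*(I-T)Ay_k\|^2}$$

if $(I-T)Ay_k\ne0$, and $\gamma_k=1$ otherwise.

**Remark 3.1.** If $C$ is bounded or $\operatorname{co}C$ is closed, (A2) says only that (1.4) is solvable. In finite dimensions, (A2) also holds whenever $L$ meets the relative interior of $\operatorname{co}C$.

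We use the notation

$$b_k=y_k-x_k,\qquad g_k=y_k-u_k,\qquad d_k=\lambda_{k-1}v_k,\qquad\kappa_k=\frac2{\rho_k}-1,$$

$$\mu_k=\frac{\lambda_{k-2}}{1-\lambda_{k-1}},\qquad E_k(z)=\|u_{k-1}-z\|^2+\mu_k\|v_k\|^2,\qquad\bar p_n=\frac1n\sum_{k=1}^np_k,$$

with the conventions $\lambda_{-1}=\lambda_0=\lambda_1$ and $u_0=x_1+\lambda_0v_1$. Then $\|b_k\|\le\varepsilon_k$ and $\bar p_n\in\operatorname{co}C$. The algorithm gives

$$y_k+d_k=u_{k-1}+b_k\tag{3.1}$$

and, for $m<n$,

$$\sum_{k=m}^{n-1}(u_k-p_k)=v_n-v_m+\sum_{k=m}^{n-1}\lambda_kv_k.\tag{3.2}$$

We first recall the standard properties of the stepsize; cf. [10, 16].

**Lemma 3.2.** *Assume (A1), and let $\ell\in L$. Then $\gamma_k$ is well defined, and*

$$\|u_k-\ell\|^2\le\|y_k-\ell\|^2-\kappa_k\|g_k\|^2,\qquad\rho_k\|(I-T)Ay_k\|\le\|A\|\|g_k\|.\tag{3.3}$$

*In particular,*

$$\|u_k-\ell\|\le\|u_{k-1}-\ell\|+\varepsilon_k+\|d_k\|.\tag{3.4}$$

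*Proof.* Let $r=(I-T)Ay_k$. If $r=0$, (3.3) is trivial. Otherwise, directedness gives $\langle A^*r,y_k-\ell\rangle\ge\|r\|^2$, so $A^*r\ne0$. Since $\|g_k\|^2=\rho_k\gamma_k\|r\|^2$, we have $\langle g_k,y_k-\ell\rangle\ge\|g_k\|^2/\rho_k$. This yields the first inequality. The second follows from $\|g_k\|=\rho_k\|r\|^2/\|A^*r\|$. Finally, (3.1) and (3.3) give (3.4). □

The analysis in [10] uses $\|x_k-z\|^2+\lambda\|v_k\|^2$ and both terms of (1.3). The weights in $E_k$ are chosen so that (2.1) suffices.

**Lemma 3.3.** *Assume (A1). For $z\in L\cap C_0$ and $k\ge1$,*

$$\begin{aligned}E_{k+1}(z)\le{}&\|u_{k-1}+b_k-z\|^2+\mu_{k+1}(1-\lambda_k)^2\|v_k\|^2\\&-\big(\kappa_k\|g_k\|^2+2\langle g_k,d_k\rangle+\|d_k\|^2\big)+\mu_{k+1}\big(\|u_k-z\|^2+\sigma(z)\big).\end{aligned}\tag{3.5}$$

*Proof.* Apply (2.1) at $u_k+(1-\lambda_k)v_k$. Since $\mu_{k+1}(1-\lambda_k)=\lambda_{k-1}$, we obtain

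$$\mu_{k+1}\|v_{k+1}\|^2\le\mu_{k+1}(1-\lambda_k)^2\|v_k\|^2+2\langle u_k-z,d_k\rangle+\mu_{k+1}\big(\|u_k-z\|^2+\sigma(z)\big).$$

By (3.3) and (3.1),

$$\begin{aligned}\|u_k-z\|^2+2\langle u_k-z,d_k\rangle&\le\|y_k-z\|^2+2\langle y_k-z,d_k\rangle-\kappa_k\|g_k\|^2-2\langle g_k,d_k\rangle\\&=\|u_{k-1}+b_k-z\|^2-\|d_k\|^2-\kappa_k\|g_k\|^2-2\langle g_k,d_k\rangle.\end{aligned}$$

Adding the two inequalities proves (3.5). □

The convergence theorems use the regularity condition

$$\{k\lambda_k\}_{k\ge1}\ \text{is nonincreasing}.\tag{R}$$

Under (R), for $k\ge3$,

$$k\mu_k=\frac{k}{k-2}\cdot(k-2)\lambda_{k-2}\cdot\frac1{1-\lambda_{k-1}}$$

is a product of positive nonincreasing sequences. Hence, for $k\ge3$,

$$\mu_k-\mu_{k+1}\ge\frac{\mu_k}{k+1},\qquad\lambda_k\le\lambda_{k-1}\le\mu_k\le\frac{\lambda_{k-2}}{1-\lambda_1}.\tag{3.6}$$

**Lemma 3.4.** *Assume (A1), (A2), (R) and $\sum\lambda_k<\infty$. Then:*

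*(i) $\lim_kE_k(z)$ exists for every $z\in\Gamma$, $\{u_k\}$ is bounded, and $\mu_k\|v_k\|\to0$;*

*(ii) $x_k-u_k\to0$ and $\omega_w(u_k)\subseteq L$;*

*(iii) $\tau_m:=\sum_{k\ge m}\mu_k\|v_k\|^2/k$ is finite and tends to $0$;*

*(iv) there is $M>0$ such that $\|v_k\|\le Mk$ and*

$$\|v_i\|\ge\tfrac12\|v_k\|\quad\text{whenever}\quad k-\frac{\|v_k\|}{2M}\le i\le k;\tag{3.7}$$

*(v) $\mu_k\|v_k\|^3/k\to0$.*

*Proof.* Fix $z\in L\cap C_0$, and write $E_k=E_k(z)$ and $\kappa=\inf_k\kappa_k>0$. For $k\ge3$, we have

$$\|d_k\|^2\le\mu_kE_k,\qquad-2\langle g_k,d_k\rangle\le\frac\kappa2\|g_k\|^2+\frac2\kappa\mu_kE_k,$$

$$\|u_{k-1}+b_k-z\|^2\le\|u_{k-1}-z\|^2+\varepsilon_k(1+E_k)+\varepsilon_k^2.$$

By (3.4), $\|u_k-z\|^2$ is at most a constant times $1+E_k$. Thus (3.5) gives a constant $M_0$ such that

$$E_{k+1}\le E_k-(\mu_k-\mu_{k+1})\|v_k\|^2-\frac\kappa2\|g_k\|^2+M_0(\varepsilon_k+\mu_k)(1+E_k).$$

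By (3.6) and Lemma 2.3, $E_k$ converges, $g_k\to0$, and (iii) holds. In particular, $\{u_k\}$ and $\{\mu_k\|v_k\|^2\}$ are bounded, so $\mu_k\|v_k\|\to0$. The functions $E_k(\cdot)$ are uniformly Lipschitz on bounded sets. By (A2), their convergence extends to all of $\Gamma$. This proves (i).

Next, $x_k-u_k=g_k-b_k\to0$ and $y_k-u_k\to0$. By (3.3), $(I-T)Ay_k\to0$. Demiclosedness gives (ii).

By (2.1),

$$\|v_{k+1}\|\le\|v_k\|+\|u_k-z\|+\sqrt{\sigma(z)}\le\|v_k\|+M$$

for some $M>\|v_1\|$. This proves (iv).

There are at least $\|v_k\|/(2M)$ indices $i$ in (3.7). Each satisfies $i\ge k/2$ and, for $k\ge6$, also $\mu_i/i\ge\mu_k/k$. Therefore $\mu_k\|v_k\|^3/k\le8M\tau_{\lceil k/2\rceil}$, which proves (v). □

It remains to place the cluster points in $\overline{\operatorname{co}}\,C$. The dual variable need not tend to zero, so we work on intervals of indices. We call a sequence of integer intervals $[m_j,n_j]$, with $m_j<n_j$ and $m_j\to\infty$, *quiet* if

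$$\frac{\|v_{m_j}\|+\|v_{n_j}\|}{n_j-m_j}\to0,\qquad\sum_{k=m_j}^{n_j}\mu_k\|v_k\|\to0,\qquad\max_{m_j\le k\le n_j}\mu_k\|v_k\|^2\to0.\tag{3.8}$$

**Lemma 3.5.** *Under the hypotheses of Lemma 3.4, if the intervals $[m_j,n_j]$ are quiet, then $\omega_w(u_{m_j})\subseteq\Gamma$.*

*Proof.* Let $\ell\in\omega_w(u_{m_j})$, so $\ell\in L$. After passing to a subsequence, we may assume that

$$u_{m_j}\rightharpoonup\ell,\qquad\hat u_j:=\frac1{n_j-m_j}\sum_{k=m_j}^{n_j-1}u_k\rightharpoonup z.$$

By (3.2) and (3.8), the distance from $\hat u_j$ to $\operatorname{co}C$ tends to zero. Thus $z\in\overline{\operatorname{co}}\,C$. Since $\omega_w(u_k)\subseteq L$,

$$\limsup_{k\to\infty}\langle u_k-P_Lz,\,z-P_Lz\rangle\le0.$$

Averaging gives $z=P_Lz$. Hence $z\in\Gamma$.

We show that $\ell=z$. The following estimates are uniform in $m_j\le k<n_j$. By (3.4) and the second condition in (3.8),

$$\|u_k-\ell\|^2\le\|u_{m_j}-\ell\|^2+o(1).$$

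By the convergence of $E_k(z)$ and the third condition,

$$\|u_k-z\|^2=\|u_{m_j}-z\|^2+o(1).$$

Subtracting gives $\langle u_k-u_{m_j},z-\ell\rangle\le o(1)$. Averaging over $k$ and letting $j\to\infty$, we obtain $\|z-\ell\|^2\le0$. □

**Theorem 3.6.** *Assume (A1), (A2), (R) and*

$$\sup_kk^2\lambda_k<\infty,\qquad\sum_{k=1}^\infty k\lambda_k=\infty.\tag{3.9}$$

*Then the sequence $\{x_k\}$ of Algorithm 3.1 converges weakly to a point $x^*\in\Gamma$. If also $\inf_kk^2\lambda_k>0$, then $\bar p_n\rightharpoonup x^*$.*

*Proof.* Lemma 3.4 applies, and $\Lambda:=\sup_kk^2\mu_k$ is finite. By Lemma 3.4(v),

$$\big(\mu_k\|v_k\|^2\big)^{3/2}\le\sqrt\Lambda\,\frac{\mu_k\|v_k\|^3}k\to0.\tag{3.10}$$

We construct quiet intervals starting at every large index $m$. Put $\eta_m=\sqrt{\tau_m}+1/m$, and take $m$ so large that $\eta_m\le1/2$. Let $n=n(m)$ be the least integer with

$$n\ge m/\eta_m,\qquad\|v_n\|\le\eta_mn.$$

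Such an integer exists, since otherwise $\tau_m\ge\eta_m^2\sum_{k\ge m/\eta_m}k\mu_k=\infty$. We have $n-m\ge n/2$ and $\|v_m\|\le Mm\le M\eta_mn$. Hence

$$\frac{\|v_m\|+\|v_n\|}{n-m}\le2(M+1)\eta_m.$$

The Cauchy–Schwarz inequality and $\tau_m\le\eta_m^2$ give

$$\sum_{m\le k<m/\eta_m}\mu_k\|v_k\|\le\Big(\tau_m\sum_{m\le k<m/\eta_m}k\mu_k\Big)^{1/2}\le\Big(\frac{\Lambda\tau_m}{\eta_m}\Big)^{1/2}\le\sqrt{\Lambda\eta_m}.$$

For $m/\eta_m\le k<n$, minimality gives $\|v_k\|>\eta_mk$, so

$$\sum_{m/\eta_m\le k<n}\mu_k\|v_k\|\le\frac{\tau_m}{\eta_m}\le\eta_m.$$

Together with $\mu_n\|v_n\|\to0$ and (3.10), these bounds show that the intervals $[m,n(m)]$ are quiet. By Lemma 3.5, $\omega_w(u_k)\subseteq\Gamma$.

We finish with Opial's argument [18]. If $z,z'\in\omega_w(u_k)$, then $E_k(z)-E_k(z')$ converges. Hence $\langle u_k,z-z'\rangle$ converges, which forces $z=z'$. So $u_k$, and with it $x_k$, converges weakly to a point $x^*\in\Gamma$.

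If $\inf_kk^2\lambda_k>0$, Lemma 3.4(v) gives $v_k/k\to0$. Since $\lambda_kv_k\to0$, (3.2) yields $\bar p_n\rightharpoonup x^*$. □

**Theorem 3.7.** *Assume (A1), (A2), (R), $\dim H_1<\infty$ and*

$$\sum_{k=1}^\infty\lambda_k<\infty,\qquad\sum_{k=1}^\infty k\lambda_k=\infty.\tag{3.11}$$

*Then $\{x_k\}$ and $\{\bar p_n\}$ converge to the same point $x^*\in\Gamma$.*

*Proof.* If $\{k^2\mu_k\}$ is bounded, Theorem 3.6 gives the convergence of $\{x_k\}$. Otherwise, let $n\to\infty$ through indices satisfying

$$n^2\mu_n=\max_{3\le k\le n}k^2\mu_k,$$

and put $N=\lceil\mu_n^{-1/2}\rceil$. Then $N/n\to0$. For large $n$,

$$N^{-2}\le\mu_n\le\mu_k\le4\mu_n\le16N^{-2},\qquad n/2\le k\le n.\tag{3.12}$$

Consequently, $\sum_{n/2\le k\le n}\|v_k\|^2\le nN^2\tau_{\lceil n/2\rceil}$.

For large $n$, the interval $[n/2,n]$ contains at least $n/(5N)$ disjoint blocks of $2N$ consecutive integers. On one of them, the sum of $\|v_k\|^2$ is at most $5N^3\tau_{\lceil n/2\rceil}$. Let $J_n$ consist of the last $N+1$ integers of this block. By (3.7), each $k\in J_n$ satisfies

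$$\min\Big\{N,\frac{\|v_k\|}{2M}\Big\}\frac{\|v_k\|^2}4\le5N^3\tau_{\lceil n/2\rceil}.$$

Thus $\max_{k\in J_n}\|v_k\|=o(N)$. By (3.12), the intervals $J_n$ are quiet.

By Lemma 3.5 and finite dimensionality, a subsequence $m_j$ of their left endpoints satisfies $u_{m_j}\to x^*\in\Gamma$. Then $E_{m_j+1}(x^*)\to0$. Since $E_k(x^*)$ converges, it tends to zero, and $x_k\to x^*$.

We now treat the averages in both cases. Given $\eta>0$, choose $z\in\operatorname{co}C$ with $\|z-x^*\|<\eta$. For large $k$, (2.1) gives $\|v_{k+1}\|^2\le(\|v_k\|+\eta)^2+\sigma(z)$. It follows that

$$\|v_{k+1}\|\le\max\{\sigma(z)/\eta,\ \|v_k\|+2\eta\}.$$

Since $\eta$ is arbitrary, $v_k/k\to0$. Now (3.2) gives $\bar p_n\to x^*$. □

When $T$ is a projection, Lemma 3.3 also gives a bound for a constant parameter and a prescribed number of steps.

**Theorem 3.8.** *Assume (A1) with $T=P_Q$, where $Q$ is closed and convex. Fix $n\ge1$, and take $\lambda_k=1/(n+2)$, $\rho_k=1$, $\alpha_k=\beta_k=0$ and $v_1=0$. If $z=\sum_it_ic_i$ is a convex combination of points of $C$ with $Az\in Q$, then*

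$$\operatorname{dist}(A\bar p_n,Q)\le\frac{5\|A\|R}{\sqrt n},\qquad\text{where }R^2=\delta+\sum_it_i\|c_i-x_1\|^2.$$

*Proof.* Write $\lambda=1/(n+2)$. Then $\mu_k=\mu:=1/(n+1)$ and $\mu-\mu(1-\lambda)^2\ge2\lambda^2$. Put

$$F_k=E_k(z)+\sigma(z),\qquad D_k=\|g_k+d_k\|^2+2\|d_k\|^2,$$

with $\sigma(z)=\delta+\sum_it_i\|c_i-z\|^2$. Then $F_1=R^2$, and (3.5) gives $(1-\mu)F_{k+1}\le F_k-D_k$. By induction,

$$F_{n+1}+\sum_{k=1}^nD_k\le(1-\mu)^{-n}R^2\le eR^2.$$

By (3.2), $n\bar p_n=\sum_{k=1}^n(x_k-g_k-d_k)-v_{n+1}$. By (3.3), $\operatorname{dist}(Ax_k,Q)\le\|A\|\|g_k\|$. Convexity of the distance and the Cauchy–Schwarz inequality yield

$$\begin{aligned}n\operatorname{dist}(A\bar p_n,Q)&\le\|A\|\Big(\sum_{k=1}^n\big(2\|g_k+d_k\|+\|d_k\|\big)+\|v_{n+1}\|\Big)\\&\le\|A\|\Big(4n+\frac n2+\frac1\mu\Big)^{1/2}\sqrt e\,R\le5\|A\|R\sqrt n.\qquad\square\end{aligned}$$

**Remark 3.9.** (i) The order $n^{-1/2}$ cannot be improved uniformly in the dimension. Take the $2n$ coordinate vectors of $\mathbb R^{2n}$ as $C$, their barycenter as $Q$, and $A=I$, $x_1=0$, $\delta=0$. Then $R=1$, and every convex combination of $n$ points of $C$ is at distance at least $1/(2\sqrt n)$ from $Q$.

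(ii) Theorem 1 of [11] gives the same order for compact sets, in terms of two diameters, one of them that of the initial level set. It covers general smooth convex objectives and needs no prescribed $n$. Theorem 3.8 depends only on one representation of one solution, and it allows unbounded sets and level sets.

(iii) Both constraints may be nonconvex. Suppose that $C\subseteq H_1$ and $Q\subseteq H_2$ are both bounded, or both have closed convex hulls. Apply Theorems 3.6 and 3.7 to the set $C\times Q$, the product of their nearest point maps, the operator $(x,y)\mapsto Ax-y$, and $T=0$. This solves the problem $x\in\overline{\operatorname{co}}\,C$, $Ax\in\overline{\operatorname{co}}\,Q$ whenever it is solvable.

(iv) Our map $U$ takes its values in $C$, whereas a directed operator need not take its values in its fixed point set. So our theorems do not contain the theorem of [10].

## 4. EXAMPLES AND SHARPNESS

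Throughout the examples, $H_1=H_2$, $A=I$, $\delta=0$, $\rho_k=1$ and $\alpha_k=\beta_k=0$. Thus $u_k=Tx_k$.

A constant parameter $\lambda$ can fail even for a two-point set. Let $T$ be the projection onto $\mathbb R\times\{0\}$, and let $C=\{(0,1),(2/\lambda,-1)\}$. Then $x_k=(0,1)$, $v_k=(0,-1/\lambda)$ is a stationary orbit, although $\Gamma=\{(1/\lambda,0)\}$. The next three examples treat the individual conditions in (3.9) and (3.11).

**Example 4.1.** *Suppose that $\sum k\lambda_k<\infty$.* Take $H_1=\mathbb R$, $T=I$ and $C=\{0\}$. Then $\Gamma=\{0\}$, and

$$v_{k+1}=x_k+(1-\lambda_k)v_k,\qquad x_{k+1}=x_k-\lambda_kv_{k+1}.$$

Choose $m$ with $\sum_{k\ge m}k\lambda_k\le1/2$. Each step is linear with determinant $1-\lambda_k\ne0$, so some starting point gives $(x_m,v_m)=(1,0)$. By induction, for $k\ge m$,

$$0\le v_{k+1}\le k,\qquad\frac12\le1-\sum_{i=m}^ki\lambda_i\le x_{k+1}\le1.$$

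Hence $\{x_k\}$ does not converge to the solution.

**Example 4.2.** *Suppose that $\{\lambda_k\}$ is nonincreasing and $\sum\lambda_k=\infty$.* In $\mathbb R^2$, take

$$L=\mathbb R\times\{0\},\qquad T=P_L,\qquad C=\{(s,t):|t|\ge1+e^{-s}\}.$$

Then $\operatorname{co}C=\mathbb R^2$, so (A1) and (A2) hold for any nearest point selection $U$. We show that every orbit is unbounded.

Let $s_k$ and $q_k$ be the first coordinates of $x_k$ and $p_k$, and write $v_k=(-a_k,c_k)$. The vector $v_{k+1}$ is zero or an outward normal to $C$ at $p_k$. Therefore

$$a_{k+1}\ge0,\qquad|c_{k+1}|=a_{k+1}e^{q_k},\qquad s_{k+1}=s_k+\lambda_ka_{k+1}.$$

Suppose that $s_k\le S$ for all $k$. For $k\ge2$,

$$q_k=s_k-(1-\lambda_k)a_k+a_{k+1}\le S+a_{k+1},$$

so $|c_k|\le a_ke^{S+a_k}$ for $k\ge3$. The second coordinate of $p_k$ is $(1-\lambda_k)c_k-c_{k+1}$, and its modulus exceeds $1$. Thus $|c_k|+|c_{k+1}|>1$. Hence there is $\eta>0$ with $a_k+a_{k+1}\ge\eta$ for all $k\ge3$. This gives $s_{k+1}-s_{k-1}\ge\eta\lambda_k$, contradicting $s_k\le S$. Therefore $s_k\to\infty$.

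**Example 4.3.** *Suppose that $\{\lambda_k\}$ is nonincreasing, $\sum\lambda_k<\infty$ and $\sup_kk^2\lambda_k=\infty$.* Take

$$H_1=\mathbb R\times\mathbb R\times L^2(\mathbb R),\qquad\nu=(1,1,0),\qquad C=\nu^\perp,\qquad U=P_C,$$

and let $L=\mathbb R\times\{0\}\times\{0\}$. We construct a directed operator $T$ with $F(T)=L$, and an orbit that does not converge weakly. The first coordinate will oscillate on sparse windows where $\lambda_k$ is almost constant. The third coordinate will supply the energy for each oscillation and then take it back.

*Step 1. The windows.* There are arbitrarily large $n$ with $n^2\lambda_n=\max_{k\le n}k^2\lambda_k$, and $n\sqrt{\lambda_n}\to\infty$ along them. For such $n$ and $m\le k\le n$, we have $\lambda_n\le\lambda_k\le(n/m)^2\lambda_n$. Choose such indices $n_j$, and put

$$h_j=\sqrt{\lambda_{n_j}},\qquad m_j=n_j-\lceil4j/h_j\rceil,\qquad W_j=\{m_j,\dots,n_j\}.$$

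If $n_j$ grows fast enough, the $W_j$ are disjoint sets of positive integers, $h_j\le1/3$, and

$$h_j^2\le\lambda_k\le(1+2^{-j})h_j^2,\qquad k\in W_j.\tag{4.1}$$

*Step 2. The first two coordinates.* Fix a smooth function $\chi$ supported in $[1,3]$ with $\chi(2)=1$, and set

$$\psi_j(\xi)=\chi(\xi/j)\cos\frac{\xi-2j}{\sqrt2}.$$

The derivatives of $\psi_j$ of orders $0$ to $3$ are bounded uniformly in $j$. Moreover, $\psi_j(2j)=1$ and $2\psi_j''+\psi_j=O(1/j)$.

For $k\in W_j$, put $\xi_k=h_j(k-m_j)$ and

$$f_k=\psi_j(\xi_k),\qquad a_{k+1}=(f_k-f_{k+1})/h_j^2.$$

Set all other $f_k$ and $a_k$ equal to zero. Note that $f_k$ vanishes at the first three and the last three indices of each window.

By (4.1), the numbers $\eta_k=\lambda_ka_{k+1}-(f_k-f_{k+1})$ satisfy $\sum_{k\in W_j}|\eta_k|=O(j2^{-j})$, and they vanish outside the windows. We may therefore define

$$s_k=f_k+\sum_{i\ge k}\eta_i,\qquad t_k=2a_{k+1}-2(1-\lambda_k)a_k-s_k.$$

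Then

$$s_{k+1}=s_k-\lambda_ka_{k+1},\qquad a_{k+1}=\frac{s_k+t_k}2+(1-\lambda_k)a_k.\tag{4.2}$$

Since $s_k-f_k\to0$, the sequence $\{s_k\}$ is bounded and has both $0$ and $1$ as cluster points.

For $k\in W_j$, Taylor's formula gives

$$|a_k|+|a_{k+1}|=O(h_j^{-1}),\qquad a_{k+1}-a_k=-\psi_j''(\xi_k)+O(h_j),$$

$$a_{k+2}-2a_{k+1}+a_k=O(h_j).$$

Outside the windows, $a_k=a_{k+1}=a_{k+2}=0$. Using $2\psi_j''+\psi_j=O(1/j)$, we conclude that

$$t_k\to0,\qquad t_{k+1}-t_k=O(\sqrt{\lambda_k}),\qquad\lambda_ka_{k+1}=O(\sqrt{\lambda_k}).\tag{4.3}$$

*Step 3. The energy balance.* Put

$$q_k=t_{k+1}(t_k-\lambda_ka_{k+1}-t_{k+1}).$$

By (4.3), $\sum q_k^2<\infty$. From (4.2), (4.3) and $a_{k+2}-a_{k+1}=O(1)$, we obtain

$$2t_{k+1}(t_k-t_{k+1})=t_k^2-t_{k+1}^2+O(\lambda_k),$$

$$2\lambda_ka_{k+1}t_{k+1}=2\lambda_k(a_{k+2}^2-a_{k+1}^2)-(s_k^2-s_{k+1}^2)+O(\lambda_k).$$

In terms of the bounded sequence $G_k=s_k^2+t_k^2+2\lambda_ka_{k+1}^2$, this says that

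$$2q_k=G_k-G_{k+1}-2(\lambda_k-\lambda_{k+1})a_{k+2}^2+O(\lambda_k).$$

If $a_{k+2}\ne0$, then $k$ and $k+1$ lie in the same window. By (4.1), the terms $(\lambda_k-\lambda_{k+1})a_{k+2}^2$ sum to $O(2^{-j})$ over $W_j$. Hence the partial sums of $\sum q_k$ are bounded.

*Step 4. The third coordinate.* Let $\phi\in L^2(\mathbb R)$ be a smooth, compactly supported unit vector. For $c>0$, put $\phi_k=\phi(\cdot-c\log k)$. These unit vectors are pairwise distinct, $\phi_k\rightharpoonup0$, and $\|\phi_{k+1}-\phi_k\|\le c\|\phi'\|/k$.

Multiply $a_k,s_k,t_k$ by $c$, keeping their names. This preserves (4.2) and (4.3), and multiplies $q_k$ by $c^2$. Put

$$\theta_k=4q_k^2+8\|\phi_{k+1}-\phi_k\|^2,$$

and fix $c$ so small that $\sum\theta_k\le1/2$ and $|\sum_{k\le n}2q_k|\le1/2$ for all $n$. Define $r_k>0$ and $\zeta_k$ by

$$r_1^2=2,\qquad r_{k+1}^2=r_k^2+2q_k-\theta_k,\qquad\zeta_k=r_k\phi_k.$$

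Then $1\le r_k\le2$, and

$$\begin{aligned}\|\zeta_{k+1}-\zeta_k\|^2&=(r_{k+1}-r_k)^2+r_kr_{k+1}\|\phi_{k+1}-\phi_k\|^2\\&\le2q_k^2+\tfrac12\theta_k^2+4\|\phi_{k+1}-\phi_k\|^2\le\theta_k.\end{aligned}$$

Consequently,

$$2\langle\zeta_k-\zeta_{k+1},\zeta_{k+1}\rangle=r_k^2-r_{k+1}^2-\|\zeta_{k+1}-\zeta_k\|^2\ge-2q_k.\tag{4.4}$$

*Step 5. The operator.* Define

$$u_k=(s_k,t_k,\zeta_k),\qquad v_k=a_k\nu,\qquad x_1=(s_1,t_1,2\zeta_1),\qquad x_{k+1}=u_k-\lambda_kv_{k+1}.$$

The third coordinates show that the $x_k$ are pairwise distinct, that $x_k\notin L$, and that $x_k\ne u_k$. Put $Tx_k=u_k$, and put $Tx=P_Lx$ at all other points. Then $F(T)=L$.

By (4.2), $x_k-u_k\perp L$. For $\ell\in L$, (4.4) gives

$$\langle x_{k+1}-u_{k+1},u_{k+1}-\ell\rangle=q_k+\langle\zeta_k-\zeta_{k+1},\zeta_{k+1}\rangle\ge0.$$

Also $\langle x_1-u_1,u_1-\ell\rangle=\|\zeta_1\|^2>0$. Hence $T$ is directed.

To check demiclosedness, suppose that $w_i\rightharpoonup w$ and $w_i-Tw_i\to0$. If infinitely many $w_i$ lie outside $\{x_k\}$, their distances to $L$ tend to zero, so $w\in L$. Otherwise $w_i=x_{k_i}$ for large $i$, and $k_i\to\infty$ because $x_k\ne Tx_k$. Then (4.3) and $\zeta_k\rightharpoonup0$ give $w\in L$.

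Thus (A1) and (A2) hold, with $\Gamma=\{0\}$. By (4.2), $(x_k,v_k)$ is an orbit of Algorithm 3.1. The first coordinate $s_k$ of $x_k$ clusters at both $0$ and $c$, so $\{x_k\}$ does not converge weakly.

**Theorem 4.4.** *Let $\{\lambda_k\}\subset(0,1)$ satisfy (R). Consider Algorithm 3.1 with all starting points and all admissible choices of its other parameters.*

*(i) The iterates converge to a point of $\Gamma$ for every problem satisfying (A1), (A2) and $\dim H_1<\infty$ if and only if (3.11) holds.*

*(ii) The iterates converge weakly to a point of $\Gamma$ for every problem satisfying (A1) and (A2) if and only if (3.9) holds.*

*Proof.* Sufficiency follows from Theorems 3.7 and 3.6. Examples 4.1 and 4.2 show that (3.11) is necessary in both cases. If (3.11) holds but (3.9) fails, Example 4.3 applies. □

**Remark 4.5.** In Example 4.3, both operators satisfy the hypotheses of [10, Theorem 3.4]. On that problem the algorithm converges weakly for every constant $\lambda\in(0,1]$, and also for $\lambda_k=\frac12k^{-2}$, but not for the given sequence, which may be $\frac12k^{-3/2}$. The operator $T$ there is discontinuous and is built from that sequence. We do not know whether $\sup_kk^2\lambda_k<\infty$ remains necessary when $T$ is required to be a projection.
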